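\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Representability of forests via generalized subtour elimination
constraints beyond downward closedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized subtour elimination constraints (GSECs) limit the number of edges
that a solution may use inside each set of vertices. Ota characterized the
families of forests that they represent, assuming that the other constraints
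of the model define a downward closed family. This assumption fails once the
number of vehicles is prescribed. In this work, we extend the characterization
to arbitrary side constraints and show that the problem becomes harder: with a
prescribed number of components, deciding representability is
$\Pi_3^p$-complete, whereas in Ota's setting it is in coNP. We then determine
how many spare vehicles make the known sufficient conditions necessary. If
customers can be dropped from feasible routes and the fleet has one spare
vehicle, a GSEC formulation exists if and only if the order of visits is
irrelevant on all routes short enough to occur. Finally, we show that every
nonempty downward closed family of forests on $n$ vertices is representable on
an auxiliary graph with $O(n^{3/2})$ vertices. If one cardinality equation is
allowed, $(1+o(1))n\log_2 n$ vertices suffice for every family. Both bounds
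are tight.
\end{abstract}

\noindent
\textit{Keywords:} representability, generalized subtour elimination
constraints, vehicle routing, polynomial hierarchy, extended formulations

\section{Introduction}
\label{section:intro}

A \emph{generalized subtour elimination constraint} (GSEC) is an inequality
$x(S)\le |S|-f(S)$ that forces a solution to break the vertex set $S$ into at
least $f(S)$ pieces. Different choices of the right-hand side (RHS) function
$f$ give formulations for the capacitated vehicle routing problem
(VRP)~\cite{laporte}, capacitated spanning trees~\cite{hall}, bike
rebalancing~\cite{dellamico} and many VRPs with uncertain
demands~\cite{ghosal}. Time windows, in contrast, are modeled in the same
variables by inequalities that forbid individual
paths~\cite{ascheuer,kallehauge}. One would like to know exactly when GSECs
are enough.

Ghosal, Ho and Wiesemann~\cite{ghosal} proved that a VRP has a GSEC
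formulation if its feasible routes are closed under removing and reordering
customers, and they showed that these conditions are not necessary.
Ota~\cite[Theorem~1]{ota} then proved that GSECs alone represent a family of
forests if and only if it is nonempty, is downward closed and has the
\emph{minimal infeasibility property}. Ota also described all admissible RHS
functions~\cite[Theorem~2]{ota}, and extended both results to side constraints
that define a downward closed family~\cite[Proposition~3]{ota}. This
hypothesis excludes the equation that fixes the degree of the depot. For the
standard routing formulation, those results therefore yield only a sufficient
condition~\cite[Corollary~1]{ota}. To our knowledge, no necessary and
sufficient condition has been given for it.

We remove downward closedness from the theory, first for the side constraints
and then for the represented family itself. Our contributions are as follows.
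\begin{itemize}
\item We characterize the representable families, and the admissible RHS
functions, under arbitrary side constraints (Section~\ref{subsection:general}).
This step is elementary and contains the three results of Ota as special
cases. We then show that it cannot be simplified in general. For every fixed
number of vehicles, deciding representability is $\Pi_3^p$-complete, and
refuting it may require exponentially many routes
(Section~\ref{subsection:hardness}).
\item We obtain explicit characterizations for the routing formulation with
its depot equation, provided that the fleet is larger than necessary
(Section~\ref{section:fleet}). On the routes short enough to occur, the
condition of Ghosal et al.\ becomes necessary with one spare vehicle if
customers can be dropped from routes. The condition of Ota becomes necessary
with $L+1$ spare vehicles if the routes are closed under subpaths and have at
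most $L$ customers. Neither number can be lowered.
\item We show that Ota's two conditions can be eliminated by writing the GSECs
on an auxiliary graph, and we determine the cost (Section~\ref{section:lifts}).
In the worst case, eliminating the minimal infeasibility property takes
$\Theta(n^{3/2})$ vertices. Eliminating both conditions takes one cardinality
equation and $n\log_2 n+O(n)$ vertices.
\end{itemize}

\noindent
\textbf{Notation:} Throughout, $G=(V,E)$ is a loopless graph with $n$
vertices. Parallel edges are allowed unless stated otherwise. For
$S\subseteq V$, we write $E(S)$ for the set of edges inside $S$, and
$x(S)\coloneqq\sum_{e\in E(S)}x_e$ for $x\in\R^E$. A \emph{forest} is an
acyclic set of edges $F$. We denote its incidence vector by $\one_F$, the set
of ends of its edges by $V(F)$, and its number of \emph{edges} by $|F|$. Its
components are those of the graph $(V,F)$, so there are $n-|F|$ of them. Our
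families of forests thus correspond to the edge-consistent families
of~\cite{ota}. A \emph{tree} is a connected acyclic subgraph, possibly a single
vertex, and we identify it with its edge set when we use it as part of a
forest. A family of forests is \emph{downward closed} if it is closed under
taking subsets. We write $[m]=\{1,\dots,m\}$.

\section{Side constraints and formulations with a fixed fleet}
\label{section:setup}

Following~\cite{ota}, a \emph{RHS function} assigns an integer
$f(S)\in\{1,\dots,|S|\}$ to each nonempty $S\subseteq V$, and
\[
\mc{P}(f)=\mc{P}(f;G)\coloneqq\{x\in[0,1]^E : x(S)\le |S|-f(S),
\ \forall\,\emptyset\ne S\subseteq V\}.
\]
Every integer point of $\mc{P}(f)$ is the incidence vector of a forest. The
other constraints of a model therefore matter only through the family $\mc{C}$
of forests that satisfy them.

\begin{definition}
Let $\mc{H}\subseteq\mc{C}$ be families of forests. A RHS function $f$
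\emph{represents $\mc{H}$ within $\mc{C}$} if
$\mc{H}=\{F\in\mc{C}:\one_F\in\mc{P}(f)\}$. If such a function exists,
$\mc{H}$ is \emph{representable within} $\mc{C}$.
\end{definition}

In routing and network design, feasibility is decided component by component.
Let $\mc{K}$ be a family of trees that is closed under taking subtrees. It
describes the shapes that the side constraints allow. Let
$\mc{T}\subseteq\mc{K}$ be the family of \emph{feasible} trees, which we always
assume to contain every one-vertex tree. For $k\in[n]$, let $\mc{F}_k(\mc{T})$
be the family of forests with exactly $k$ components, all of them in $\mc{T}$.

\begin{definition}
The family $\mc{T}$ is \emph{$k$-representable} if $\mc{F}_k(\mc{T})$ is
representable within $\mc{F}_k(\mc{K})$.
\end{definition}

For example, let $G$ be the complete graph on the customers, let $\mc{K}$
consist of all paths, and add a depot $0$. The two-index formulation with $k$
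vehicles~\cite{laporte} has the constraints
\begin{subequations}
\label{form:vrp}
\begin{align}
& \textstyle\sum_{v\in V}x_{0v}=2k, \label{eq:depot}\\
& \textstyle x_{0v}+\sum_{u\in V\setminus\{v\}}x_{uv}=2,
  && \forall v\in V,\\
& x(S)\le |S|-f(S), && \forall\,\emptyset\ne S\subseteq V,
\end{align}
\end{subequations}
over nonnegative integer variables. Restriction to $E$ is a bijection between
its solutions and the forests $F\in\mc{F}_k(\mc{K})$ with
$\one_F\in\mc{P}(f)$. Hence a family of routes is $k$-representable exactly
when some $f$ makes~\eqref{form:vrp} a correct formulation. The directed
formulation is covered by viewing the arcs $(u,v)$ and $(v,u)$ as parallel
edges and letting $\mc{K}$ consist of the directed paths. When $\mc{K}$
consists of all trees, the only side constraint is $x(V)=n-k$.

Let $\kappa$ be the least $k$ for which $\mc{F}_k(\mc{T})\ne\emptyset$. We
regard $k-\kappa$ as the number of \emph{spare vehicles}. A tree is
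\emph{short} if it has at most $n-k+1$ vertices. Only short trees occur in a
forest with $k$ components. A tree is \emph{minimal infeasible} if it lies in
$\mc{K}\setminus\mc{T}$ and all its proper subtrees lie in $\mc{T}$.
Restricted to short trees, the permutation invariance of Ghosal et al.\ and
Ota's property $(\star)$ read as follows.
\begin{itemize}[leftmargin=3em]
\item[$(\mathrm{P}_k)$] No short tree of $\mc{K}\setminus\mc{T}$ has the same
vertex set as a feasible tree.
\item[$(\star_k)$] No short minimal infeasible tree has the same vertex set as
a feasible tree.
\end{itemize}
In the presence of~\eqref{eq:depot}, neither property is necessary.

\begin{example}
\label{example:triangle}
Let $V=\{a,b,c\}$ and $k=1$. Let the feasible routes be $(a,b,c)$ and all paths
with at most two vertices. The path $(b,a,c)$ is minimal infeasible, so both
properties fail. Nevertheless, \eqref{form:vrp} is correct if we set
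$f(\{a,c\})=2$ and $f=1$ elsewhere. This function forbids the feasible route
$(a,c)$, which no solution uses.\qed
\end{example}

\section{Representability under arbitrary side constraints}
\label{section:general}

\subsection{The general characterization}
\label{subsection:general}

Fix families of forests $\mc{H}\subseteq\mc{C}$. For $S\subseteq V$, let
\[
r_{\mc{H}}(S)\coloneqq\max\{\one_H(S):H\in\mc{H}\},\qquad
u_{\mc{H}}(S)\coloneqq |S|-r_{\mc{H}}(S),
\]
where the maximum over the empty family is $0$. The RHS function $u_{\mc{H}}$
is taken from~\cite{ota}. For the capacitated VRP with a fixed fleet, it goes
back to Cornu\'ejols and Harche~\cite{cornuejols}. The minimal infeasible
forests of~\cite{ota} will be replaced by the following notion.

\begin{definition}
A set $S\subseteq V$ \emph{separates} a forest $F$ if
$\one_F(S)>r_{\mc{H}}(S)$. A forest $D$ is \emph{dense} if $V(D)$ separates it,
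that is, if $|D|>r_{\mc{H}}(V(D))$. A \emph{dense cover} is a family $\mc{N}$
of dense forests such that every $F\in\mc{C}\setminus\mc{H}$ contains a member
of $\mc{N}$.
\end{definition}

Dense forests are nonempty, so a dense cover $\mc{N}$ defines a RHS function
\[
\ell_{\mc{N}}(S)\coloneqq
\max\bigl(\{1\}\cup\{|S|-|D|+1 : D\in\mc{N},\ V(D)=S\}\bigr).
\]
The polytope $\mc{P}(\ell_{\mc{N}})$ is obtained by adding the inequalities
$x(V(D))\le|D|-1$, for $D\in\mc{N}$, to the ordinary subtour elimination
constraints.

\begin{theorem}
\label{thm:general}
For all families of forests $\mc{H}\subseteq\mc{C}$, the following are
equivalent:
\begin{enumerate}[(i)]
\item $\mc{H}$ is representable within $\mc{C}$;
\item every $F\in\mc{C}\setminus\mc{H}$ is separated by some set;
\item there exists a dense cover.
\end{enumerate}
Moreover, a RHS function $f$ represents $\mc{H}$ within $\mc{C}$ if and only if
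\begin{equation}
\label{eq:sandwich}
\mc{P}(u_{\mc{H}})\subseteq\mc{P}(f)\subseteq\mc{P}(\ell_{\mc{N}})
\quad\text{for some dense cover $\mc{N}$.}
\end{equation}
\end{theorem}
\begin{proof}
Suppose that $f$ represents $\mc{H}$ within $\mc{C}$. Then
$r_{\mc{H}}(S)\le|S|-f(S)$ for all nonempty $S$, so
$\mc{P}(u_{\mc{H}})\subseteq\mc{P}(f)$. For each
$F\in\mc{C}\setminus\mc{H}$, choose a set $S$ whose GSEC is violated by
$\one_F$, and a forest $D\subseteq F\cap E(S)$ with $|D|=|S|-f(S)+1$. Every
$x\in\mc{P}(f)$ satisfies
\[
x(V(D))\le x(S)\le |D|-1 .
\]
This applies in particular to the members of $\mc{H}$, so $D$ is dense. The
chosen forests form a dense cover $\mc{N}$ with
$\mc{P}(f)\subseteq\mc{P}(\ell_{\mc{N}})$. We have
proved~\eqref{eq:sandwich}, and also that (i) implies (iii).

Conversely, the first inclusion in~\eqref{eq:sandwich} puts every member of
$\mc{H}$ in $\mc{P}(f)$, and the second excludes every member of
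$\mc{C}\setminus\mc{H}$. Next, (iii) implies (ii) because, for dense $D$, the
set $V(D)$ separates every forest containing $D$. Finally, (ii) says that
$u_{\mc{H}}$ represents $\mc{H}$ within $\mc{C}$.
\end{proof}

When $\mc{C}$ is downward closed, only one cover needs to be considered.

\begin{corollary}[Ota~\cite{ota}]
\label{corollary:ota}
Let $\mc{C}$ be downward closed, and let $\mc{M}$ be the family of
inclusion-minimal members of $\mc{C}\setminus\mc{H}$. Then $\mc{H}$ is
representable within $\mc{C}$ if and only if every member of $\mc{M}$ is dense.
In that case, $f$ represents $\mc{H}$ within $\mc{C}$ if and only if
$\mc{P}(u_{\mc{H}})\subseteq\mc{P}(f)\subseteq\mc{P}(\ell_{\mc{M}})$.
\end{corollary}
\begin{proof}
Every member of $\mc{C}\setminus\mc{H}$ contains a member of $\mc{M}$. By
Theorem~\ref{thm:general}, it remains to show that every dense cover $\mc{N}$
contains $\mc{M}$. Each $M\in\mc{M}$ contains some $D\in\mc{N}$. We have
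$D\in\mc{C}$ by downward closedness and $D\notin\mc{H}$ by density, so $D=M$.
\end{proof}

For a nonempty downward closed $\mc{H}$, density of the members of $\mc{M}$ is
the minimal infeasibility property. Corollary~\ref{corollary:ota} is thus a
restatement of~\cite[Proposition~3]{ota}, and of~\cite[Theorems~1 and~2]{ota}
when $\mc{C}$ contains all forests. In general the cover
in~\eqref{eq:sandwich} must depend on $f$, because there may be no weakest
relaxation.

\begin{example}
Let $G$ be a cycle with consecutive edges $e_1,e_2,e_3,e_4$. Let $\mc{C}$
consist of its two perfect matchings, and let $\mc{H}=\{\{e_1,e_3\}\}$. The
dense subsets of $\{e_2,e_4\}$ are $\{e_2\}$ and $\{e_4\}$, and each of them
alone forms a dense cover. By~\eqref{eq:sandwich}, every admissible polytope
satisfies $x_{e_2}=0$ or satisfies $x_{e_4}=0$. Hence none contains the
polytopes of both covers.\qed
\end{example}

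\subsection{The characterization cannot be simplified}
\label{subsection:hardness}

In Corollary~\ref{corollary:ota}, a failure of representability has a short
witness. It consists of a forest $M\in\mc{M}$ that is not dense, the forests
$M\setminus\{e\}\in\mc{H}$ for $e\in M$, and, if $M\ne\emptyset$, one
$H\in\mc{H}$ with $\one_H(V(M))\ge|M|$. These at most $n+1$ forests already
show that no set separates $M$. For families given by Boolean circuits,
representability within a downward closed family is therefore in coNP.

Condition (ii) of Theorem~\ref{thm:general} has three alternating quantifiers
instead: over $F$, over $S$ and over $H$. We now show that all three are
needed, even for Formulation~\eqref{form:vrp} with one vehicle. The first step
is to encode words over the alphabet $\{0,1,*\}$ as paths.

Fix $k,m\ge1$. Let $U$ consist of vertices $s_0,\dots,s_m$ and $a_i,b_i,c_i$
for $i\in[m]$. In this subsection, $G$ is the simple complete graph on $U$ and
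$k-1$ further vertices, so the forests with $k$ components are those with $4m$
edges. The $i$th \emph{gadget} is the union of the three paths
\[
Q_i^{*}=(s_{i-1},a_i,b_i,c_i,s_i),\quad
Q_i^{0}=(s_{i-1},b_i,a_i,c_i,s_i),\quad
Q_i^{1}=(s_{i-1},a_i,c_i,b_i,s_i).
\]
A word $w\in\{0,1,*\}^m$ defines the path
$P_w=Q_1^{w_1}\cup\dots\cup Q_m^{w_m}$, whose vertex set is $U$. A \emph{box}
is a set of words $B_1\times\dots\times B_m$ with $B_i\subseteq\{0,1,*\}$ and
$|B_i|\ge2$ for all $i$.

\begin{lemma}
\label{lemma:gadget}
Let $\emptyset\ne\mc{W}\subseteq\{0,1,*\}^m$ and
$\mc{H}=\{P_v:v\in\mc{W}\}$.
\begin{enumerate}[(a)]
\item Every forest with $4m$ edges that is not of the form $P_w$, with
$w\in\{0,1,*\}^m$, is separated by some set.
\item If $w$ lies in a box disjoint from $\mc{W}$, then $P_w$ is separated by
some set.
\item For each $S\subseteq V$ there is $\sigma\in\{0,1\}^m$ with the following
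property. If a word $v$ arises from a word $w$ by replacing some entries
$w_i=*$ with $\sigma_i$, then $\one_{P_v}(S)\ge\one_{P_w}(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Inside one gadget we drop the index and name the vertices $s,a,b,c,s'$. The
edges of the gadget are $sa,ac,cs'$ and the four edges $sb,ab,bc,bs'$ at $b$.

(a) Let $F$ be a forest with $4m$ edges that no set separates. Every edge of
$F$ lies in a gadget, since otherwise its two ends would separate $F$. A gadget
has five vertices, so $F$ has exactly four edges in each. Each of
$Q^*,Q^0,Q^1$ has at most two edges inside $\{s,a,c,s'\}$, and at most one edge
inside each of $\{s,b,c\}$, $\{a,b,s'\}$ and $\{s,b,s'\}$. The same bounds must
hold for $F$. The first bound forces $F$ to use at least two edges at $b$. The
other three then leave only the possibilities $\{sb,ab\}$, $\{ab,bc\}$ and
$\{bc,bs'\}$ for the edges at $b$. These pairs close a triangle with $sa$, $ac$
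and $cs'$, respectively, so $F$ uses the other two of these three edges. The
results are $Q^0$, $Q^*$ and $Q^1$.

(b) Shrink the box so that it still contains $w$ and $|B_i|=2$ for all $i$. The
edges $ab$, $bc$ and $ac$ are used precisely by the paths with superscripts in
$\{0,*\}$, $\{1,*\}$ and $\{0,1\}$, respectively. In gadget $i$, choose the
edge that corresponds to $B_i$, and let $S$ be the set of ends of the chosen
edges. For every word $v$ we have $\one_{P_v}(S)=|\{i:v_i\in B_i\}|$. This
number is $m$ for $v=w$ and is smaller for $v\in\mc{W}$.

(c) Let the name of a vertex also denote the number $1$ if it is in $S$, and
$0$ otherwise. Then
\[
\one_{Q^0}(S)-\one_{Q^*}(S)=(s-c)(b-a),\qquad
\one_{Q^1}(S)-\one_{Q^*}(S)=(s'-a)(b-c).
\]
If both differences were negative, then $a=c=1-b$, and the first would equal
$s$ or $1-s$, a contradiction. In gadget $i$, let $\sigma_i$ be a superscript
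whose difference is nonnegative.
\end{proof}

Now consider a sentence
\begin{equation}
\label{eq:qbf}
\forall\alpha\in\{0,1\}^p\ \ \exists\beta\in\{0,1\}^q\ \
\forall\gamma\in\{0,1\}^t:\ \varphi(\alpha,\beta,\gamma),
\end{equation}
where $\varphi$ is a Boolean formula. Deciding whether such a sentence is true
is $\Pi_3^p$-complete~\cite{stockmeyer,wrathall}. We assume that $q\ge1$ and
that $\varphi$ is not identically true. This can be arranged by taking the
conjunction of $\varphi$ with a new existential variable.

Set $m=p+1+3(q+2t)$. We divide each word into a \emph{prefix} of length $p+1$
and three \emph{blocks}. The prefix \emph{encodes} $\alpha$ if it consists of
$\alpha$ followed by the bit that makes its sum even. Each block has $q$
\emph{single cells}, with one position each, and $t$ \emph{double cells}, with
two positions each. A cell is \emph{blank} if all its entries are $*$. It is
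\emph{filled} if exactly one entry is a bit, and that bit is its \emph{tag}. A
block is blank (filled) if all its cells are blank (filled). A filled block
\emph{reads} $(\beta,\gamma)$, where $\beta$ lists the tags of its single
cells, and $\gamma_j$ is $0$ or $1$ according to whether the tag of the $j$th
double cell is in the first or the second position.

Let $\mc{W}_\varphi$ be the set of words such that
\begin{enumerate}[(W1),leftmargin=3.5em]
\item the prefix encodes some $\alpha$;
\item one block is blank and the other two are filled;
\item the sum of all tags in the two filled blocks is even; and
\item each filled block reads a pair $(\beta,\gamma)$ for which
$\varphi(\alpha,\beta,\gamma)$ is false.
\end{enumerate}
This set is nonempty, as we may fill two blocks in the same way using an
assignment that falsifies $\varphi$. In the next proof, the infeasible word
chooses $\alpha$, the separating set chooses $\beta$, and the feasible word
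that answers it chooses $\gamma$. Condition (W3) lets us separate partially
filled words.

\begin{lemma}
\label{lemma:formula}
Let $\mc{H}=\{P_v:v\in\mc{W}_\varphi\}$. Sentence~\eqref{eq:qbf} is true if and
only if, for every word $w\notin\mc{W}_\varphi$, some set separates $P_w$.
\end{lemma}
\begin{proof}
Suppose that~\eqref{eq:qbf} is false, and fix $\alpha$ such that for every
$\beta$ some $\gamma$ falsifies $\varphi$. Let $w\notin\mc{W}_\varphi$ be the
word whose prefix encodes $\alpha$ and whose three blocks are blank. Take any
$S\subseteq V$, and let $\sigma$ be given by Lemma~\ref{lemma:gadget}(c). For
$j\in[3]$, let $\beta^j$ be the restriction of $\sigma$ to the single cells of
block $j$, and choose $\gamma^j$ with $\varphi(\alpha,\beta^j,\gamma^j)$ false.
Copying $\sigma$ into the single cells of block $j$, and into the positions of
its double cells indicated by $\gamma^j$, gives a filled block that reads
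$(\beta^j,\gamma^j)$. Two of these three filled blocks have tag sums of the
same parity. Use these two and leave the third block blank. We obtain
$v\in\mc{W}_\varphi$ with $\one_{P_v}(S)\ge\one_{P_w}(S)$. Hence no set
separates $P_w$.

Now suppose that~\eqref{eq:qbf} is true, and let $w\notin\mc{W}_\varphi$. By
Lemma~\ref{lemma:gadget}(b), it suffices to find a box that contains $w$ and
misses $\mc{W}_\varphi$. We start with $B_i=\{0,1,*\}$ for all $i$. To
\emph{pin} position $i$ to a bit $\tau$ is to set $B_i=\{\tau,*\}$, and to
\emph{mark} it is to set $B_i=\{0,1\}$. Every operation below keeps $w$ in the
box.

If the prefix of $w$ encodes no $\alpha$, we can replace its stars, if any,
with bits so that its sum is odd. Pin the prefix to the resulting bits. Then no
word in the box satisfies (W1), and we are done. We may thus assume that the
prefix encodes $\alpha$. Pin it to its own entries, so that every word of
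$\mc{W}_\varphi$ in the box has this same prefix.

If no block of $w$ is blank, mark one position holding a bit in each block.
Then no word in the box satisfies (W2). We may thus assume, by symmetry, that
the third block of $w$ is blank. Choose $\beta$ such that
$\varphi(\alpha,\beta,\gamma)$ is true for all $\gamma$, and pin the single
cells of the third block to $\beta$. By (W2) and (W4), every word of
$\mc{W}_\varphi$ in the box now has its third block blank and its first two
blocks filled. We exclude these words by restricting the first two blocks, to
which the following cases refer.

\smallskip\noindent
\textbf{Case 1: some double cell of $w$ holds two bits.} Mark both of its
positions. This cell is then filled in no word of the box.

\smallskip\noindent
\textbf{Case 2: every cell of $w$ is blank or filled, and either some cell is
blank or the sum of the tags is odd.} Assign tags to the blank cells, if any,
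so that the total is odd. Pin all positions of each cell to its tag. Any word
in the box whose first two blocks are filled has exactly these tags, and so
violates (W3).

\smallskip\noindent
\textbf{Case 3: every cell of $w$ is filled and the sum of the tags is even.}
Since $w\notin\mc{W}_\varphi$, one of the two blocks reads a pair
$(\beta',\gamma')$ with $\varphi(\alpha,\beta',\gamma')$ true. In that block,
pin each single cell to its tag, and mark the position of the tag in each
double cell. If this block is filled in a word of the box, then it reads
$(\beta',\gamma')$, and the word violates (W4).
\end{proof}

Together, the two lemmas give the exact complexity of representability with a
fixed number of components, as well as an unconditional lower bound on the size
of witnesses.

\begin{theorem}
\label{thm:hardness}
Fix $k\ge1$, and let $\mc{K}$ consist either of all paths or of all trees of a
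simple complete graph.
\begin{enumerate}[(a)]
\item Given a Boolean circuit that decides membership in $\mc{T}$, it is
$\Pi_3^p$-complete to decide whether $\mc{T}$ is $k$-representable. Hardness
persists when $\kappa=k$ and every tree of $\mc{K}$ on a proper subset of the
vertices of a feasible tree is feasible.
\item For every $q\ge1$, there is a family $\mc{T}$ on $n=12q+k+4$ vertices
that is not $k$-representable, although on any collection of fewer than
$2^{q-1}$ trees it agrees with some $k$-representable family.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Membership in $\Pi_3^p$ follows from Theorem~\ref{thm:general}(ii). For
hardness, let $\mc{T}_\varphi$ consist of the one-vertex trees, the trees of
$\mc{K}$ on proper subsets of $U$, and the paths $P_v$ with
$v\in\mc{W}_\varphi$. A circuit for this family can be built in polynomial
time. The $k-1$ vertices outside $U$ lie only in one-vertex feasible trees.
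Hence $\kappa=k$ and $\mc{F}_k(\mc{T}_\varphi)=\{P_v:v\in\mc{W}_\varphi\}$.
Every $P_w$ belongs to $\mc{F}_k(\mc{K})$. By Theorem~\ref{thm:general} and
Lemmas~\ref{lemma:gadget}(a) and~\ref{lemma:formula}, the family
$\mc{T}_\varphi$ is $k$-representable if and only if~\eqref{eq:qbf} is true.

(b) Take $p=t=0$, so that $m=3q+1$ and $n=4m+k$. Let $\mc{T}$ be the family
obtained from the identically false formula. For $\beta\in\{0,1\}^q$, let
$\mc{T}^\beta$ be the family obtained from the formula that is true only at
$\beta$. By the proof of (a), each $\mc{T}^\beta$ is $k$-representable and
$\mc{T}$ is not. The families $\mc{T}$ and $\mc{T}^\beta$ differ only on paths
$P_v\in\mc{T}$ for which one of the two filled blocks of $v$ equals $\beta$.
Each tree therefore distinguishes $\mc{T}$ from at most two of the $2^q$
families $\mc{T}^\beta$.
\end{proof}

\section{Vehicle routing problems with spare vehicles}
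\label{section:fleet}

The instances in Example~\ref{example:triangle} and Theorem~\ref{thm:hardness}
need every vehicle. We now show that spare vehicles restore a simple
characterization. The results hold for trees as well as for undirected and
directed routes.

Call a set $A\subseteq V$ \emph{servable} if it is the vertex set of a feasible
tree, and fix one such tree $Z_A$ for each servable $A$. The family $\mc{T}$ is
\emph{hereditary} if every nonempty subset of a servable set is servable. This
is weaker than the closure assumption of~\cite{ghosal}, since the remaining
customers may be rearranged after some are dropped. The following sufficient
conditions are essentially those of~\cite{ghosal}
and~\cite[Corollary~1]{ota}. Our task is to prove their converses.

\begin{lemma}
\label{lemma:sufficient}
The family $\mc{T}$ is $k$-representable if it is hereditary and satisfies
$(\mathrm{P}_k)$, or if it is closed under subtrees and satisfies $(\star_k)$.
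\end{lemma}
\begin{proof}
Every forest in $\mc{F}_k(\mc{K})\setminus\mc{F}_k(\mc{T})$ contains a short
minimal infeasible tree $T$, and $T$ has at least one edge. If $T$ were not
dense, some component of a forest in $\mc{F}_k(\mc{T})$ would have a subtree
with vertex set $V(T)$. Under either closure assumption, $V(T)$ would then be
servable, contradicting $(\mathrm{P}_k)$ or $(\star_k)$. So these trees form a
dense cover, and Theorem~\ref{thm:general} applies.
\end{proof}

We say that a forest $H$ \emph{matches $F$ on $S$} if $H\in\mc{F}_k(\mc{T})$
and $\one_H(S)\ge\one_F(S)$. Both converses rest on the following consequence
of Theorem~\ref{thm:general}(ii).

\begin{fact}
\label{fact:match}
Let $\mc{T}$ be $k$-representable and let $F\in\mc{F}_k(\mc{K})$. If for every
$S\subseteq V$ some forest matches $F$ on $S$, then all components of $F$ are
feasible.
\end{fact}

\subsection{Hereditary families}

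We first treat the trees that fit inside one part of a solution with $k-1$
components. A set $S$ \emph{splits} $R$ if $\emptyset\ne R\cap S\ne R$.

\begin{lemma}
\label{lemma:parts}
Let $\mc{T}$ be hereditary and $k$-representable, and let $R_1,\dots,R_{k-1}$
be a partition of $V$ into servable sets. Then every short tree $T\in\mc{K}$
with $V(T)\subseteq R_i$ for some $i$ is feasible.
\end{lemma}
\begin{proof}
Let $A=V(T)$ and $Y=\bigcup_{j\ne i}Z_{R_j}$. For a set $S$ that splits $R_i$,
define
\[
H_S\coloneqq Z_{R_i\cap S}\cup Z_{R_i\setminus S}\cup Y\in\mc{F}_k(\mc{T}).
\]
This forest has $|R_i\cap S|-1$ edges inside $R_i\cap S$, which is the most
that any forest can have. Hence $H_S$ matches on $S$ every forest contained in
$E(R_i)\cup Y$.

\smallskip\noindent
\textbf{Case $A\ne R_i$:} Let
$F=T\cup Z_{R_i\setminus A}\cup Y\in\mc{F}_k(\mc{K})$. If $S$ splits $R_i$,
then $H_S$ matches $F$ on $S$. Otherwise $S$ contains $A$ or is disjoint from
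it, and $Z_A\cup Z_{R_i\setminus A}\cup Y$ matches $F$ on $S$. By
Fact~\ref{fact:match}, $T$ is feasible.

\smallskip\noindent
\textbf{Case $A=R_i$:} Since $T$ is short, the other $k-2$ parts contain at
least $k-1$ vertices. Hence some $Z_{R_j}$ with $j\ne i$ has an edge $e$. By
the previous case, applied to $R_j$, both components of $Z_{R_j}-e$ are
feasible. Let $F=T\cup(Y\setminus\{e\})\in\mc{F}_k(\mc{K})$. If $S$ splits
$R_i$, then $H_S$ matches $F$ on $S$. Otherwise $Z_A\cup(Y\setminus\{e\})$
does. Again $T$ is feasible.
\end{proof}

To reach all other trees, we need some freedom to rearrange a component. We
call $\mc{K}$ \emph{flexible} if, whenever $\emptyset\ne B\subseteq A\subseteq
V$, some tree of $\mc{K}$ with vertex set $A$ has a subtree with vertex set
$B$. The paths of a complete graph, the trees of a complete graph and the
directed paths of a complete digraph are all flexible: take a path that visits
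$B$ first.

\begin{theorem}
\label{thm:one_spare}
Let $\mc{K}$ be flexible, let $\mc{T}$ be hereditary, and let
$\kappa+1\le k\le n$. Then $\mc{T}$ is $k$-representable if and only if it
satisfies $(\mathrm{P}_k)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:sufficient}, only necessity remains. Let $\mc{T}$ be
$k$-representable, and let $T\in\mc{K}$ be a short tree whose vertex set $A$ is
servable. We must show that $T$ is feasible.

Since $\kappa\le k-1$ and $\mc{T}$ is hereditary, $V$ has a partition into
exactly $k-1$ servable sets $R_1,\dots,R_{k-1}$. Since $|V\setminus A|\ge k-1$,
the nonempty sets $R_i\setminus A$ can be refined to a partition
$B_1,\dots,B_{k-1}$ of $V\setminus A$, whose parts are again servable. Let
\[
Y=Z_{B_1}\cup\dots\cup Z_{B_{k-1}},\qquad F=T\cup Y\in\mc{F}_k(\mc{K}).
\]
By Fact~\ref{fact:match}, it suffices to match $F$ on an arbitrary set $S$. If
$A\cap S=\emptyset$, then $Z_A\cup Y$ does so. Assume therefore that
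$S_0\coloneqq A\cap S$ is nonempty, and set
$S_i\coloneqq(R_i\setminus A)\cap S$ for $i\in[k-1]$. The sets
$S_0,\dots,S_{k-1}$ are disjoint, and every edge of $F\cap E(S)$ lies inside
one of them.

Let $H'$ be the forest whose components are $Z_{S_0}$ and one tree of $\mc{K}$
on each nonempty set $R_i\setminus S_0$. By flexibility, we choose the latter
tree so that it has a subtree with vertex set $S_i$ whenever
$S_i\ne\emptyset$. Then $H'$ contains a spanning tree of each nonempty set
among $S_0,\dots,S_{k-1}$, so $\one_{H'}(S)\ge\one_F(S)$. Moreover, $H'$ has at
most $k$ components, and hence at least $n-k$ edges.

List the edges of $H'$ with those of $Z_{S_0}$ first, the other edges inside
$S$ next, and the rest last. Let $H$ consist of the first $n-k$ edges. Then
\[
\one_H(S)=\min\{n-k,\one_{H'}(S)\}\ge\one_F(S).
\]
Since $|S_0|-1\le|A|-1\le n-k$, the feasible tree $Z_{S_0}$ is a component of
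$H$. Every other component is a tree of $\mc{K}$ inside some $R_i$, and it is
short because $H$ has $k$ components. By Lemma~\ref{lemma:parts}, it is
feasible. Thus $H$ matches $F$ on $S$.
\end{proof}

The spare vehicle cannot be dispensed with. The families in
Theorem~\ref{thm:hardness}(a) are hereditary and have $k=\kappa$, and so does
the family in Example~\ref{example:triangle}.

\begin{example}
Consider a VRP with capacities, nonnegative demands, time windows (with waiting
allowed) and a limit on route length. Suppose that travel times and distances
satisfy the triangle inequality, and that each customer can be served alone.
Skipping a customer preserves feasibility, so the family of routes is
hereditary. If the customers can be served with fewer than $k$ vehicles, then
Theorem~\ref{thm:one_spare} applies. A single set of at most $n-k+1$ customers
that is feasible in one order and infeasible in another then rules out every
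choice of RHS function.\qed
\end{example}

\subsection{Families closed under subtrees}

Some families are closed under subtrees without being hereditary. This can
happen in bike rebalancing, where dropping a delivery may overload the vehicle.
For such families, Ota's property becomes necessary once the fleet has enough
slack.

\begin{theorem}
\label{thm:many_spare}
Let $\mc{T}$ be closed under subtrees. Suppose that feasible trees have at most
$L$ vertices, and that the trees of $\mc{K}$ with at most $L$ vertices have
maximum degree at most $\Delta$, where $\Delta\ge2$. If
\[
\kappa+(\Delta-1)L+1\le k\le n,
\]
then $\mc{T}$ is $k$-representable if and only if it satisfies $(\star_k)$. In
particular, $L+1$ spare vehicles suffice for routes.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:sufficient}, only necessity remains. Suppose that $\mc{T}$
is $k$-representable, and that $T$ is a short minimal infeasible tree whose
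vertex set $A$ is servable. Then $|A|\le L$. Fix $X\in\mc{F}_\kappa(\mc{T})$,
viewed as a graph on $V$. Deleting a vertex from a subgraph of $X$ raises its
number of components by at most $\Delta-1$. Hence $X-A$ has at most $k-1$
components. It also has at least $k-1$ vertices. By deleting edges, we obtain a
forest $Y\subseteq X-A$ on $V\setminus A$ with exactly $k-1$ components, all
feasible. Let $F=T\cup Y\in\mc{F}_k(\mc{K})$. We match $F$ on every set $S$,
contradicting Fact~\ref{fact:match}.

If $A\subseteq S$, then $Z_A\cup Y$ matches $F$ on $S$. Otherwise, choose
$v\in A\setminus S$ and let
\[
H'\coloneqq(T-v)\cup\bigl(X-(A\setminus\{v\})\bigr).
\]
The two graphs in this union have complementary vertex sets. Their components
are proper subtrees of $T$ or subtrees of components of $X$, and so are
feasible. Their number is at most $\Delta+\kappa+(\Delta-1)(L-1)\le k$, so
$|H'|\ge n-k$. The set $F\cap E(S)$ is contained in $H'$ and has at most $n-k$
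edges. We can therefore choose $H$ with $F\cap E(S)\subseteq H\subseteq H'$ and
$|H|=n-k$. As $\mc{T}$ is closed under subtrees, $H$ matches $F$ on $S$.
\end{proof}

For routes, the number $L+1$ is best possible for every $L\ge3$.

\begin{example}
Let $G$ be the complete graph on $\{p_i,a_i,q_i:i\in[L]\}$, let $\mc{K}$
consist of all paths, and let $A=\{a_1,\dots,a_L\}$ and $k=2L$. Let $\mc{T}'$
consist of all subpaths of the routes $(p_i,a_i,q_i)$ and all paths inside $A$.
The only servable sets that carry an infeasible path are the triples
$\{p_i,a_i,q_i\}$. Such a path properly contains the infeasible path
$(p_i,q_i)$, so it is not minimal. Hence $\mc{T}'$ satisfies $(\star_k)$ and is
$k$-representable.

Obtain $\mc{T}$ from $\mc{T}'$ by removing one path $P$ with vertex set $A$.
This family is closed under subpaths and has $\kappa=L$, so there are $L$ spare
vehicles. A solution using $P$ would need $2L+1$ routes. Hence
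$\mc{F}_k(\mc{T})=\mc{F}_k(\mc{T}')$, and $\mc{T}$ is $k$-representable.
However, $P$ is short and minimal infeasible, and $A$ is still servable, so
$(\star_k)$ fails.\qed
\end{example}

\section{Representations on auxiliary graphs}
\label{section:lifts}

Mixed-integer representability in the sense of Jeroslow and
Lowe~\cite{jeroslow} allows auxiliary variables. We now ask which of the
conditions in~\cite[Theorem~1]{ota} survive when GSECs are given the same
freedom. In this section, $G$ is simple and $\mc{H}$ is a nonempty family of
forests of $G$.

\begin{definition}
A \emph{lift} of $G$ is a simple graph $G'=(V',E')$ in which some edges are
labeled, each with one edge of $G$. For $y\in\R^{E'}$ and $e\in E$, let
$\pi(y)_e$ be the sum of $y$ over the edges labeled $e$. We denote by
$\lambda(\mc{H})$ the least number of vertices in a lift for which some RHS
function $f$ satisfies
\[
\pi\bigl(\mc{P}(f;G')\cap\Z^{E'}\bigr)=\{\one_H:H\in\mc{H}\},
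\]
and we set $\lambda(\mc{H})=\infty$ if there is none. We define
$\lambda^{=}(\mc{H})$ in the same way, except that one equation $y(V')=h$,
fixing the total number of edges, is added to $\mc{P}(f;G')$.
\end{definition}

Our first construction uses the standard device of rooting a forest and
assigning each edge to its child end, as is done in adjacency labeling
schemes~\cite{kannan}.

\begin{lemma}
\label{lemma:lift}
If $\mc{H}$ is downward closed, then $\lambda(\mc{H})\le2\sqrt{n|E|}+2n$.
\end{lemma}
\begin{proof}
For each vertex $v$ of degree $d_v$, take a simple graph $G_v$ with $d_v$ edges
and $\lceil\sqrt{2d_v}\,\rceil+1$ vertices. Label its edges bijectively with
the edges of $G$ at $v$. Let $G'$ be the disjoint union of these graphs. By the
Cauchy--Schwarz inequality, $|V'|\le2\sqrt{n|E|}+2n$.

Let $\mc{H}'$ consist of the sets $F'\subseteq E'$ that have at most one edge
in each $G_v$ and satisfy $\pi(\one_{F'})=\one_H$ for some $H\in\mc{H}$. This
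family is downward closed and contains $\emptyset$. Every $H\in\mc{H}$ is the
image of a member of $\mc{H}'$: root each component of $H$, and for each
non-root vertex $v$ take the edge of $G_v$ labeled with the edge from $v$ to
its parent.

By Theorem~\ref{thm:general}, it remains to separate every forest
$F'\notin\mc{H}'$ of $G'$. If $F'$ has two edges in some $G_v$, then the vertex
set of $G_v$ separates it. Otherwise, the only edges of $G'$ inside $V(F')$ are
those of $F'$. No member of $\mc{H}'$ contains all of them, by downward
closedness, so $V(F')$ separates $F'$.
\end{proof}

A cardinality equation lets a single star select the solution.

\begin{lemma}
\label{lemma:lift_equation}
If $t\ge1$ and $\binom{2t}{t}\ge|\mc{H}|$, then
$\lambda^{=}(\mc{H})\le n+2t+2$.
\end{lemma}
\begin{proof}
Let $G^+$ be obtained from $G$ by adding a vertex adjacent to all of $V$. Let
$G'$ be the disjoint union of $G^+$ and a star with center $\rho$ and a set $J$
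of $2t$ leaves. Each edge of $G$ is labeled with itself, and the other edges
are unlabeled. Every forest of $G$ is the restriction to $E$ of a spanning tree
of $G^+$. We can therefore assign a spanning tree $T_A$ of $G^+$ to each
$t$-element set $A\subseteq J$ so that the restrictions $T_A\cap E$ are exactly
the members of $\mc{H}$.

Set $f(J\cup\{\rho\})=t+1$. For each $t$-element set $A\subseteq J$ and each
edge $uv$ of $G^+$ outside $T_A$, set $f(A\cup\{\rho,u,v\})=3$. Each of these
GSECs allows at most $t$ edges inside its set. Let $f=1$ elsewhere, and add the
equation $y(V')=n+t$.

An integer solution has at most $n$ edges in $G^+$ and at most $t$ in the star,
so both bounds are attained. Let $A$ be the set of leaves that it uses. The
GSECs for the sets $A\cup\{\rho,u,v\}$ exclude every edge of $G^+$ outside
$T_A$, so the solution consists of $T_A$ and the edges from $\rho$ to $A$.
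Conversely, this forest satisfies all constraints, because for a $t$-element
set $B\ne A$ it has at most $|A\cap B|+1\le t$ edges inside
$B\cup\{\rho,u,v\}$.
\end{proof}

Both constructions have the optimal order of growth. We prove this by counting,
in the spirit of Rothvo\ss's lower bound for extended
formulations~\cite{rothvoss}.

\begin{theorem}
\label{thm:lifts}
Let $\mc{H}$ range over the nonempty families of forests of a simple graph $G$.
\begin{enumerate}[(a)]
\item $\lambda(\mc{H})$ is finite if and only if $\mc{H}$ is downward closed.
For $G=K_n$ and large $n$, its largest finite value lies between
$\frac12n^{3/2}$ and $\sqrt2\,n^{3/2}+2n$.
\item $\lambda^{=}(\mc{H})$ is always finite. For $G=K_n$ and large $n$, its
largest value lies between $(n-3)\log_2n$ and $n\log_2n+n+O(\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The integer points of $\mc{P}(f;G')$ are closed under deleting edges, so their
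image under $\pi$ is downward closed. Together with Lemmas~\ref{lemma:lift}
and~\ref{lemma:lift_equation}, this proves the claims about finiteness and the
upper bound in (a). A rooted forest is determined by the parent of each vertex,
with a root as its own parent, so $|\mc{H}|\le n^n$. Since
$\binom{2t}{t}\ge4^t/(2t+1)$, Lemma~\ref{lemma:lift_equation} applies with
$2t=n\log_2n+O(\log n)$. This gives the upper bound in (b).

For the lower bounds, take all forests of $K_n$ with at most $n-2$ edges,
together with any set of spanning trees. By Cayley's formula, this gives
$2^{n^{n-2}}$ downward closed families. We show that small lifts produce only
$2^{o(n^{n-2})}$ families. Up to isomorphism, there are at most $Nn^{2N^2}$
lifts with at most $N$ vertices, since each pair of vertices has at most
$\binom n2+2\le n^2$ possible states. For $N\le n^2$, this factor is
$2^{o(n^{n-2})}$.

For (b), let $N=\lfloor(n-3)\log_2n\rfloor$. Each lift with at most $N$
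vertices admits at most $N$ values of $h$ with a nonempty image, and at most
$N^{2^N}\le2^{n^{n-3}\log_2N}$ RHS functions. The total is $2^{o(n^{n-2})}$.

For (a), let $N=\lfloor\frac12n^{3/2}\rfloor$. Suppose that a lift $G'$ with at
most $N$ vertices and a function $f$ produce $\mc{H}$, and let $\mc{H}'$ be the
family of forests in $\mc{P}(f;G')$. Deleting the unlabeled edges from a member
of $\mc{H}'$ preserves its image and leaves at most $n-1$ edges. So $\mc{H}$ is
determined by the lift and by the members of $\mc{H}'$ with at most $n-1$
edges. By Theorem~\ref{thm:general}, a forest of $G'$ belongs to $\mc{H}'$
exactly when it contains no forest that is dense with respect to $\mc{H}'$.
Hence $\mc{H}$ is determined by the lift and by the values $r_{\mc{H}'}(S)$
with $|S|\le2n$. Each of these values has at most $2n$ possibilities, and for
large $n$ their number is at most
\[
\sum_{i=0}^{2n}\binom Ni\le\Bigl(\frac{\mathrm{e}N}{2n}\Bigr)^{2n}
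\le\Bigl(\frac{\mathrm{e}}{4}\Bigr)^{2n}n^n
=o\Bigl(\frac{n^{n-2}}{\log n}\Bigr).
\]
The total is again $2^{o(n^{n-2})}$.
\end{proof}

\section{Concluding remarks}

We extended Ota's characterization to arbitrary side constraints and applied it
to routing formulations with a prescribed fleet. For hereditary families of
routes, a single vehicle separates two regimes. With a minimum fleet,
representability is $\Pi_3^p$-complete, and with any larger fleet it is
equivalent to permutation invariance of the short routes. We also determined,
up to a constant factor or better, how large an auxiliary graph must be to
eliminate the conditions of the original characterization.

Two questions remain open. Our hardness proof describes the routes by a
circuit, and we do not know the complexity when they are given by time windows
and the fleet is minimum. Also, Theorem~\ref{thm:lifts} concerns integer points
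only. It would be useful to identify families whose lifts have strong linear
relaxations and can be separated efficiently.

\end{document}
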